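# A Tight Computational–Statistical Gap for Online Minimization of Polarization and Disagreement and for Rank-One Matrix Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Friedkin–Johnsen model on $n$ agents, polarization plus disagreement is a linear function of a rank-one matrix formed from the innate opinions. A bandit learner that ignores the rank has regret $\widetilde O(n^2\sqrt T)$. With unlimited computation, the rank lowers this to $\widetilde O(n^{3/2}\sqrt T)$ on every set of interventions. We show that no polynomial-time learner can obtain any polynomial saving in the worst case, assuming a conjecture of Davis, Díaz and Wang on clustering two Gaussians with unknown covariance. For every $c>0$, such a learner has regret $\Omega(n^{2-c}\sqrt T)$.

The bound holds on convex polytopes of graph Laplacians, where the offline problem is a convex program. It also holds on intervention sets whose curvature along rank-two matrices is of the largest possible order. For general rank-one matrix bandits in dimension $d$, it identifies the optimal polynomial-time regret as $\min\{T,d^2\sqrt T\}$ up to a factor $d^{o(1)}$. The proof is an unconditional reduction that turns any better learner into a clustering algorithm using subquadratically many samples.

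## 1 Introduction

A platform can reduce polarization and disagreement by changing how strongly its users influence one another. In the Friedkin–Johnsen (FJ) model, choosing the best network from a convex set is a convex program, provided the innate opinions $s$ are known (Musco et al., 2018).

Cinus, Kuroki, Miyauchi and Bonchi (2026) removed this proviso. In their problem, OPD-Min, the platform intervenes repeatedly and sees one noisy value of the objective each time. The objective is linear in $ss^\top$, so a linear bandit algorithm has regret $\widetilde O(n^2\sqrt T)$. They use the rank-one structure to improve on this baseline in both regret and running time. Their guarantee depends on a restricted strong convexity (RSC) constant of the interventions. They ask whether it can be replaced by a curvature localized to the relevant error manifold, and they estimate such a curvature numerically on rank-two matrices.

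The same obstacle appears throughout low-rank matrix bandits. At rank one, an exponential-time algorithm has regret $\widetilde O(d^{3/2}\sqrt T)$ on every arm set (Lu et al., 2021). Efficient algorithms that exploit the rank need a special arm set or pay for its conditioning (Jun et al., 2019; Kang et al., 2022; Jang et al., 2024). This leaves a basic question: *can an efficient learner benefit from low rank on a general set of interventions?*

**Our Contributions.** We answer this question negatively, under an existing average-case conjecture.

1. We prove an unconditional reduction (Theorem 4.1). Consider interventions with $m\approx n^{2-c}$ adjustable parameters. A learner with regret $o(m\sqrt T)$ can be used to cluster $m$ samples from a mixture of two Gaussians in dimension $n-1$. Known efficient algorithms need about $n^2$ samples for this task.
2. We deduce that polynomial-time learners have regret $\Omega(n^{2-c}\sqrt T)$, even when the offline problem is convex (Theorem 4.2). The bound persists when the rank-two curvature is of optimal order.
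3. For rank-one matrix bandits, we obtain the lower bound $d^{-c}\min\{T,d^2\sqrt T\}$ at every polynomial horizon (Corollary 1). An efficient algorithm that ignores the rank matches it up to $d^c$ and logarithms.

**Technical Challenges.** A learner need not estimate $s$, so hardness of fitting a rank-one matrix says nothing about regret. A reduction must answer adaptive queries without knowing $s$. It must then extract $s$ from the learner's actions alone.

We use two perturbations of an unlabeled sample. *Stretching* a sample changes its squared projection on the hidden direction by a known amount, which lets us simulate feedback. *Adding isotropic noise* changes the projection by an unknown amount, and predicting that change reveals the direction. At scale $n^{-1/2}$ the two perturbations have nearly the same law. A learner that succeeds on the first must therefore succeed on the second. Appendix A compares this argument with earlier work.

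## 2 Background

### 2.1 The FJ Model and the Offline Problem

Let $L$ be the Laplacian of a weighted undirected graph on $n$ agents. The innate opinions $s\in[-1,1]^n$ satisfy $\mathbf 1^\top s=0$. The FJ dynamics (Friedkin and Johnsen, 1990) converge to $z^*=Xs$, where $X=(I+L)^{-1}$ is the *forest matrix*. Polarization plus disagreement equals
$$
\|z^*\|^2+z^{*\top}Lz^*=s^\top Xs=\langle X,ss^\top\rangle .
$$
This is convex in $L$ and linear in $X$. The offline problem minimizes it over the admissible interventions.

Throughout, $d=n-1$, the columns of $U\in\mathbb R^{n\times d}$ are an orthonormal basis of $\mathbf 1^\perp$, and $\Pi=UU^\top$. The matrix $\Pi$ is the Laplacian of the complete graph with weights $1/n$. Its forest matrix is $X_0=I-\Pi/2$.

### 2.2 Clustering Two Gaussians with Unknown Covariance

Fix $c\in(0,1)$, and set $m=\lfloor d^{2-c}\rfloor$ and $\delta=d^{-3}$. Draw $w$ uniformly from the unit sphere of $\mathbb R^d$. Given $w$, draw $m$ independent samples
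$$
g_j=y_jw+h_j,\qquad y_j=\sqrt{1-\delta^2}\,\xi_j+\delta\zeta_j . \tag{1}
$$
Here $\xi_j$ is a uniform sign, $\zeta_j\sim N(0,1)$ and $h_j\sim N(0,I-ww^\top)$, all independent. An algorithm sees only $g_1,\dots,g_m$. Its *error* is the fraction of labels $\xi_j$ that it gets wrong, up to a global sign.

**Assumption 1 (Hardness of clustering).** For every $c\in(0,1)$, no randomized polynomial-time algorithm has expected error at most $0.01$ for all large $d$.

Davis, Díaz and Wang (2021) conjectured that for $d\ll m\ll d^2$, efficient algorithms cannot even beat random guessing. Assumption 1 is a weaker statement, made at one polynomial signal-to-noise ratio.

They show that exhaustive search succeeds with $\widetilde O(d)$ samples, and a spectral method with $\widetilde O(d^2)$. Low-degree lower bounds support the quadratic threshold (Mao and Wein, 2021). Sum-of-squares lower bounds for the associated refutation problem hold for $m\le d^{3/2-\Omega(1)}$ (Ghosh et al., 2020). Lattice methods break the barrier when $\delta$ is exponentially small (Zadik et al., 2022; Diakonikolas and Kane, 2022). They are not known to tolerate inverse-polynomial noise, which is why we keep $\delta=d^{-3}$.

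## 3 Problem Formulation

**Online Learning Protocol.** Interventions are indexed by the settings $a\in\mathcal A\subseteq[-1,1]^m$ of $m$ *dials*. Setting $a$ has forest matrix $X(a)$ and loss $f(a)=s^\top X(a)s$. In round $t$ the learner chooses $a_t\in\mathcal A$ and observes $f(a_t)+\eta_t$, with independent $\eta_t\sim N(0,1)$.

**Objective and Regret.** The regret is
$$
R_T=\sum_{t=1}^T\Big(f(a_t)-\min_{a\in\mathcal A}f(a)\Big).
$$
We write $\bar a=T^{-1}\sum_t a_t$ for the average action. Horizons $T=T(n)$ are polynomially bounded and efficiently computable.

**Unknown parameter.** In our instances $\|s\|^2=r:=d/(4\log n)$. The learner may be told this value.

**Arms.** The learner is given symmetric matrices $D_1,\dots,D_m$ with $D_j\mathbf 1=0$. Write $D(a)=\sum_ja_jD_j$. For a distribution $\pi$ on arms, define the *rank-two curvature*
$$
\kappa_2(\pi)=\min\big\{\mathbb E_{X\sim\pi}\langle X,Z\rangle^2:\ Z=Z^\top,\ Z\mathbf 1=0,\ \operatorname{rank}Z\le2,\ \|Z\|_F=1\big\}.
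$$
Up to scale, these matrices include every difference $s's'^\top-ss^\top$. If the arms lie in an operator-norm ball of radius $\rho$, then $\kappa_2(\pi)\le2\rho^2/(n-3)$ (Lemma 2). We consider two classes of instances.

* **Class $\mathcal W$ (affine edge weights).** Here $\mathcal A=[-1,1]^m$ and $L(a)=\Pi-4D(a)$. Every $L(a)$ is a Laplacian with all edge weights in $[\frac1{2n},\frac3{2n}]$.
* **Class $\mathcal F$ (affine forest matrices, optimal curvature).** Here $X(a)=X_0+D(a)$ and, for a given $\rho\le 1/(8\sqrt n)$,
$$
\mathcal A=\Big\{a\in[-1,1]^m:\ \|D(a)\|_{\rm op}\le\rho,\ \ |D(a)_{ik}|\le\tfrac1{16n}\ \text{ for } i\ne k\Big\}.
$$
At least $11/12$ of all sign vectors lie in $\mathcal A$. The uniform distribution $\pi$ on these vectors satisfies $\kappa_2(\pi)\ge c_1\rho^2/n$, for a universal constant $c_1>0$ fixed in Appendix C.

Every arm in class $\mathcal F$ is the forest matrix of a graph with weights in $[\frac1{2n},\frac3{2n}]$ (Lemma 4). In both classes the offline problem is a convex program of polynomial size.

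**Computation.** A learner is *efficient* if it runs in time polynomial in $n$ and $T$. We may assume that on every input it respects its time bound and outputs points of $[-1,1]^m$. Real arithmetic and Gaussian draws have unit cost, both here and in Assumption 1.

## 4 Algorithm and Regret Analysis

The reduction has two stages: it builds interventions from samples, and then probes one dial. Fix $\alpha\in(0,1]$ and put
$$
\varepsilon=\frac{\alpha}{\sqrt d},\qquad \Delta=\frac{\alpha}{\sqrt T},\qquad \gamma=\frac1{2r}\sqrt{\frac dT},\qquad \mu=\sqrt{\frac2\pi}.
$$
Vectors $x_1,\dots,x_m\in\mathbb R^d$ define dials by
$$
D_j=\gamma\,U(x_jx_j^\top-I)U^\top,\qquad \rho=C_0\gamma\sqrt{md}, \tag{2}
$$
where $C_0$ is a universal constant. For a number $b_j$, write $\beta_j=b_j+\varepsilon b_j^2/2$. Asymptotic statements refer to $n\to\infty$ with $c$ and $\alpha$ fixed.

> **Algorithm 1: Clustering from a bandit learner**
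>
> **Input:** samples $g_1,\dots,g_m$, a learner, a horizon $T$, a parameter $\alpha$.
>
> Draw $J$ uniformly from $\{1,\dots,m\}$. For $k=1,\dots,d^2$, with fresh randomness:
>
> 1. *Build the interventions.* Draw $b_j\sim N(0,1)$ for $j\ne J$, and $v\sim N(0,I_d)$. Set $x_j=(1+\varepsilon b_j)g_j$ for $j\neq J$, and $x_J=g_J+\varepsilon v$. Give the learner the dials (2).
> 2. *Probe dial $J$.* Run the learner for $T$ rounds, answering $a_t$ with $r/2+\Delta\sum_{j\ne J}a_{t,j}\beta_j+\eta_t$. Record $u^{(k)}=\bar a_Jv$.
>
> **Output:** $\widehat w=-(\mu d^2)^{-1}\sum_ku^{(k)}$ and the labels $\operatorname{sign}\langle g_i,\widehat w\rangle$.

### 4.1 Stage 1: Interventions from Unlabeled Samples

Suppose first that every sample is stretched. The dials then form a valid instance whose losses can be computed without knowing $s$. The proof is in Appendix C.

**Proposition 1 (Simulating the feedback).** Consider class $\mathcal W$ with $T\ge n^8$, or class $\mathcal F$ with $T\ge n^3$. Let $b_1,\dots,b_m$ be independent standard Gaussians, independent of the variables in (1). Set $x_j=(1+\varepsilon b_j)g_j$ for all $j$, and $s=\sqrt r\,Uw$. There is a deterministic sequence $e_n\to0$ such that, with probability $1-o(1)$:

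* (a) $s\in[-1,1]^n$, and the dials (2) form an instance of the class;
* (b) the vector $a^\circ=-\operatorname{sign}(b)$ lies in $\mathcal A$;
* (c) $|f(a)-\widetilde f(a)|\le e_n/\sqrt T$ for all $a\in\mathcal A$, where $\widetilde f(a)=r/2+\Delta\sum_ja_j\beta_j$.

### 4.2 Stage 2: Probing One Dial

To have small regret, the learner must set most dials close to $-\operatorname{sign}(b_j)$. Yet one dial contributes only about $\alpha/\sqrt T$ to each observation, so deleting its contribution barely affects the run. The learner must infer the right setting of dial $J$ from the other dials.

Algorithm 1 replaces the stretch of $g_J$ by the displacement $\varepsilon v$. The learner's setting then predicts $-\operatorname{sign}(\xi_J\langle v,w\rangle)$, and averaging $\bar a_Jv$ recovers $w$ up to sign. Appendix D proves the following statement, which uses no hardness assumption.

**Theorem 4.1 (Low regret implies clustering).** Consider class $\mathcal W$ with $T\ge n^8$, or class $\mathcal F$ with $T\ge n^3$. Suppose that, for all large $n$, a learner satisfies $\mathbb ER_T\le\alpha^2m\sqrt T$ on every instance of the class. Then, for all large $n$, Algorithm 1 satisfies
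$$
\mathbb E\|\widehat w-\xi_Jw\|^2\le11\alpha ,
$$
and its expected clustering error is at most $25\alpha$.

### 4.3 Regret Analysis

**Theorem 4.2 (Regret of efficient learners).** Suppose Assumption 1 holds, and fix $c\in(0,1)$. Consider class $\mathcal W$ with $T\ge n^8$, or class $\mathcal F$ with $T\ge n^3$. For every efficient learner and infinitely many $n$, some instance of the class has
$$
\mathbb ER_T\ \ge\ 10^{-7}\,m\sqrt T\ =\ \Omega\big(n^{2-c}\sqrt T\big).
$$

*Proof.* Otherwise Theorem 4.1 applies with $\alpha=1/2500$. Algorithm 1 runs the learner $d^2$ times and does polynomial additional work. It would therefore contradict Assumption 1. ∎

The horizon may be any large polynomial. Hence the theorem also excludes guarantees of the form $\widetilde O(n^{p}\sqrt T)+\operatorname{poly}(n)$ with $p<2$. In class $\mathcal F$ the scale-free condition number $\rho^2/(n\kappa_2)$ is bounded. Multiplying such a guarantee by any increasing function of this number does not rescue it.

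**Corollary 1 (Rank-one matrix bandits).** Suppose Assumption 1 holds. Fix $c\in(0,1)$ and a polynomial horizon $T(d)$. Consider bandits with standard Gaussian noise and loss $\langle X,\theta\theta^\top\rangle$, where $\theta\in\mathbb R^d$ is a unit vector. The arms satisfy $\|X\|_{\rm op}\le1$ and form a convex set given by linear matrix inequalities. For infinitely many $d$, every efficient learner has worst-case regret
$$
\Omega\big(d^{-c}\min\{T,\ d^2\sqrt T\}\big).
$$
For $T\ge d^5$, this also holds with $\|X\|_F\le1$.

The next proposition follows from standard methods. It shows that these lower bounds are computational, and that they are tight. Appendix E proves it together with Corollary 1.

**Proposition 2 (Upper bounds).**

* (a) On every compact set of forest matrices, a computationally unbounded learner has regret $\widetilde O(n^{3/2}\sqrt T+n^3)$ for all $s\in[-1,1]^n$.
* (b) An efficient learner has regret $\widetilde O(\min\{T,d^2\sqrt T\})$ in the setting of Corollary 1. In class $\mathcal F$, an efficient learner has regret $\widetilde O(m\sqrt T)+\operatorname{poly}(n)$.

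For $T\ge n^3$, restricting to polynomial time therefore costs a factor of at least $n^{1/2-o(1)}$ in worst-case regret.

**Remark 1 (Scope).** Our intervention sets are described by constraints, as in the offline problem. Suppose instead that $K$ interventions are listed and time polynomial in $K$ is allowed. Then elimination with optimal designs gives regret $\widetilde O(n\sqrt{T\log K}+n^3)$ (Lattimore and Szepesvári, 2020, Chapter 22). Our bound is also a worst-case bound: the dials are correlated with the opinions, and their size is tuned to the horizon.

## 5 Conclusion

Under Assumption 1, the linear bandit baseline has the optimal dimension exponent among efficient learners for rank-one matrix bandits. The hard instances arise in the FJ model, with a convex offline problem. Some condition on the interventions is therefore necessary to exploit low rank efficiently, and optimal curvature on rank-two matrices is not such a condition.

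Three questions remain. Can Assumption 1 be replaced by a worst-case assumption? Does the gap survive when the opinions are random and independent of the interventions? What is the optimal efficient regret in the FJ model for $T<n^3$?

# Appendix

## A Comparison with Existing Low-Rank Bandits and Hardness Results

At rank one, Lu et al. (2021) prove an upper bound of $\widetilde O(d^{3/2}\sqrt T)$ and a lower bound of $\Omega(d\sqrt T)$. On ball-shaped arm sets, $\widetilde O(d\sqrt T)$ is attainable (Lattimore and Hao, 2021; Huang et al., 2021). Jang et al. (2024) seek efficient algorithms for general arm sets and obtain bounds involving a design-dependent constant. Corollary 1 shows that such a constant cannot be removed. To our knowledge, it is the first computational lower bound for low-rank matrix bandits that exceeds the statistical upper bound. Kosoy and Pathak (2026) prove hardness despite easy planning in a different model, robust bandits.

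The closest reductions are those of Buhai et al. (2024) and Kelner et al. (2024). They turn a hidden linear relation in unlabeled data into a sparse regression problem, and so prove hardness for improper learners. Daniely et al. (2013) earlier used average-case assumptions for a similar purpose. We follow this principle with a hidden quadratic relation.

Two further ingredients are classical. Changing one coordinate at a time is the hypercube argument for linear bandits (Lattimore and Szepesvári, 2020, Chapter 24). Recovering a normal vector by averaging signed inputs goes back to Chow (1961). What we add is the simulation of feedback by stretching, its exchange with an isotropic perturbation, and the realization by forest matrices.

## B Concentration and Rank-Two Curvature

Given $w$, the $g_j$ are independent and isotropic. Their sub-Gaussian norms are bounded by a universal constant.

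**Lemma 1.** Let $t_1,\dots,t_m\in[-2,2]$ be fixed, and let $M=\sum_jt_j(g_jg_j^\top-I)$. There is a universal $C$ such that, with probability $1-o(1)$ uniformly in the $t_j$,
$$
\|M\|_{\rm op}\le C\sqrt{md},\qquad \max_{i,k}|(UMU^\top)_{ik}|\le C\sqrt{m\log n}.
$$

*Proof.* Condition on $w$. For vectors $p,q$ of norm at most one, $p^\top Mq$ is a sum of independent centered sub-exponential variables. Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) gives
$$
\mathbb P(|p^\top Mq|>u)\le2\exp\big(-c'\min\{u^2/m,\,u\}\big)
$$
with $c'$ universal. For the first bound, take a union bound over $p=q$ in a $1/4$-net of the sphere of size at most $9^d$, and use $m\ge d$. For the second, take a union bound over pairs of rows of $U$. ∎

**Lemma 2.** If all arms lie within operator-norm distance $\rho$ of a symmetric matrix $X_c$, then $\kappa_2(\pi)\le2\rho^2/(n-3)$ for every $\pi$.

*Proof.* Fix a unit vector $p\perp\mathbf 1$. Choose orthonormal $q_1,\dots,q_{n-3}$ orthogonal to $\mathbf 1$, $p$ and $X_cp$. The matrices $Z_i=(pq_i^\top+q_ip^\top)/\sqrt2$ are feasible in the definition of $\kappa_2$. Every arm satisfies
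$$
\sum_i\langle X,Z_i\rangle^2=2\sum_i\big(q_i^\top(X-X_c)p\big)^2\le2\rho^2 .
$$
Take the expectation over $\pi$ and the smallest term. ∎

**Lemma 3.** With probability $1-o(1)$, every symmetric $Z\in\mathbb R^{d\times d}$ with rank at most two and $\|Z\|_F=1$ satisfies
$$
\frac1m\sum_j(g_j^\top Zg_j)^2\ge\frac1{10}.
$$

*Proof.* Condition on $w$ and choose coordinates in which $w$ is the first basis vector. Write
$$
Z=\begin{pmatrix}Z_{11}&z^\top\\ z&Z'\end{pmatrix},\qquad W_j=(g_j^\top Zg_j)^2.
$$
The three terms in $g_j^\top Zg_j=Z_{11}y_j^2+2y_jz^\top h_j+h_j^\top Z'h_j$ are uncorrelated, and their sum has mean $\operatorname{tr}Z$. Hence
$$
\mathbb EW_j\ge(\operatorname{tr}Z)^2+4\|z\|^2+2\|Z'\|_F^2 .
$$
Since $Z'$ has rank at most two, $(\operatorname{tr}Z')^2\le2\|Z'\|_F^2$. Thus $Z_{11}^2\le2(\operatorname{tr}Z)^2+4\|Z'\|_F^2$, and
$$
1=\|Z\|_F^2\le2(\operatorname{tr}Z)^2+2\|z\|^2+5\|Z'\|_F^2\le\tfrac52\,\mathbb EW_j .
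$$

For two unit eigenvectors $p,q$ of $Z$, we have $|g_j^\top Zg_j|\le\langle g_j,p\rangle^2+\langle g_j,q\rangle^2$. So $\mathbb EW_j^2$ is bounded by a universal constant. Independent, identically distributed nonnegative variables satisfy
$$
\mathbb P\Big(\tfrac1m\textstyle\sum_jW_j\le\mathbb EW_1-u\Big)\le\exp\big(-mu^2/(2\,\mathbb EW_1^2)\big)
$$
(Wainwright, 2019, Proposition 2.14). For fixed $Z$, the average is therefore at least $1/5$ with probability $1-e^{-\Omega(m)}$.

Discretizing eigenvalues and eigenvectors gives a Frobenius $d^{-3}$-net of the admissible matrices, of size $e^{O(d\log d)}$. Since $m/(d\log d)\to\infty$, the bound $1/5$ holds on the whole net with probability $1-o(1)$. Lemma 1 with all $t_j=1$ gives $\|g_j\|^2\le2m\le2d^2$ for all $j$, with probability $1-o(1)$. Passing to the nearest net point then changes each $g_j^\top Zg_j$ by at most $2/d$. The claim follows. ∎

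## C Proof of Proposition 1

### C.1 Auxiliary Result

**Lemma 4.** Let $D$ be symmetric with $D\mathbf 1=0$, $\|D\|_{\rm op}\le1/(8\sqrt n)$, and $|D_{ik}|\le1/(16n)$ for $i\ne k$. Then $X_0+D$ is the forest matrix of a graph with all weights in $[\frac1{2n},\frac3{2n}]$.

*Proof.* The matrix $X_0+D$ fixes $\mathbf 1$ and acts as $I/2+D$ on $\mathbf 1^\perp$. Therefore
$$
L:=(X_0+D)^{-1}-I=\Pi-4D+8D^2(I+2D)^{-1}.
$$
This matrix is symmetric and annihilates $\mathbf 1$. The last term has norm at most $16\|D\|_{\rm op}^2\le1/(4n)$. So each off-diagonal entry of $L$ is within $1/(2n)$ of $-1/n$. ∎

### C.2 Proof of Proposition 1

Put $\lambda_j=(1+\varepsilon b_j)^2=1+2\varepsilon\beta_j$ and $B(a)=\sum_ja_j(x_jx_j^\top-I)$. Then $D(a)=\gamma UB(a)U^\top$, and $\gamma=2\log n/\sqrt{dT}$.

Gaussian tail bounds, the law of large numbers and Lemma 1 show that, with probability $1-o(1)$,
$$
\max_j|b_j|\le\log d,\quad \sum_j|b_j|\le m,\quad \max_j|y_j-\xi_j|\le\delta\log d,\quad \Big\|\sum_jg_jg_j^\top\Big\|_{\rm op}\le2m. \tag{3}
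$$
For large $n$, these imply $\lambda_j\in[\frac12,2]$ and $\sum_j|\beta_j|\le2m$.

**Opinions.** Each row of $U$ has norm at most one. The spherical cap bound gives $\mathbb P(|s_i|>1)\le2e^{-d/(2r)}=2/n^2$. Hence $s\in[-1,1]^n$ with probability $1-o(1)$. Also $\mathbf 1^\top s=0$ and $\|s\|^2=r$.

**The affine part of the loss.** We have $s^\top X_0s=r/2$. Since $2\gamma r\varepsilon=\Delta$,
$$
s^\top D_js=\gamma r(\lambda_jy_j^2-1)=\Delta\beta_j+\gamma r\lambda_j(y_j^2-1).
$$
By (3), $|y_j^2-1|\le3\delta\log d$. So for all $a\in[-1,1]^m$,
$$
\big|s^\top(X_0+D(a))s-\widetilde f(a)\big|\le\frac{3m\sqrt d\,\delta\log d}{\sqrt T}=o(T^{-1/2}). \tag{4}
$$

**Class $\mathcal W$.** Claim (b) is immediate. By (3), $\|B(a)\|_{\rm op}\le5m$ on the cube. As $T\ge n^8$, we get $\|D(a)\|_{\rm op}\le5\gamma m=o(1/n)$, which proves (a). With $D=D(a)$,
$$
(I+\Pi-4D)^{-1}=X_0+D+2D^2(I-2D)^{-1}.
$$
The last term changes the loss by at most
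$$
4r(5\gamma m)^2=\frac{100\,m^2\log n}{T}=o(T^{-1/2}).
$$
Together with (4), this proves (c).

**Class $\mathcal F$: feasibility.** Since $T\ge n^3$, we have $\rho=2C_0\log n\sqrt{m/T}=o(n^{-1/2})$. So Lemma 4 applies to every $a\in\mathcal A$, and (c) is (4).

Let $a$ be either $a^\circ$ or an independent uniform sign vector. In both cases $(a,b)$ is independent of the samples, and
$$
B(a)=\sum_ja_j\lambda_j(g_jg_j^\top-I)+\Big(2\varepsilon\sum_ja_j\beta_j\Big)I .
$$
Condition on $(a,b)$, with $b$ as in (3), and apply Lemma 1 to the first term. The coefficient of $I$ has absolute value at most $4m/\sqrt d\le4\sqrt{md}$. The second term contributes at most $4m/(n\sqrt d)\le4\sqrt m$ to an off-diagonal entry of $UB(a)U^\top$.

Set $C_0=C+4$. With probability $1-o(1)$,
$$
\|D(a)\|_{\rm op}\le\rho,\qquad \max_{i\neq k}|D(a)_{ik}|\le C_0\gamma\sqrt{m\log n}=o(1/n),
$$
so $a\in\mathcal A$. Taking $a=a^\circ$ proves (b). Taking $a$ uniform and applying Markov's inequality shows that, with probability $1-o(1)$, at least $11/12$ of all sign vectors lie in $\mathcal A$.

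**Class $\mathcal F$: curvature.** A feasible matrix in the definition of $\kappa_2$ has the form $UZU^\top$, with $Z$ as in Lemma 3. Put $q_j=\lambda_jg_j^\top Zg_j-\operatorname{tr}Z$. Then
$$
\langle X(a),UZU^\top\rangle=\tfrac12\operatorname{tr}Z+\gamma\langle a,q\rangle .
$$
A uniform sign vector satisfies $\mathbb E\langle a,q\rangle^2=\|q\|^2$ and $\mathbb E\langle a,q\rangle^4\le3\|q\|^4$. By Cauchy–Schwarz, the sign vectors outside $\mathcal A$ contribute at most $\|q\|^2/2$ to the second moment. Hence $\mathbb E_\pi\langle a,q\rangle^2\ge\|q\|^2/2$.

The distribution $\pi$ is symmetric, and $\gamma^2m\le1$. So, on the event of Lemma 3,
$$
\begin{aligned}
\mathbb E_\pi\langle X(a),UZU^\top\rangle^2
&\ge\frac{(\operatorname{tr}Z)^2}4+\frac{\gamma^2\|q\|^2}2
\ge\frac{\gamma^2}4\sum_j\big[(\operatorname{tr}Z)^2+q_j^2\big]\\
&\ge\frac{\gamma^2}8\sum_j\lambda_j^2(g_j^\top Zg_j)^2
\ge\frac{\gamma^2m}{320}.
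\end{aligned}
$$
As $\rho^2=C_0^2\gamma^2md$, claim (a) holds with $c_1=1/(320C_0^2)$. ∎

## D Proof of Theorem 4.1

### D.1 Auxiliary Result

For probability measures $P,Q$ and a function $\phi$,
$$
|\mathbb E_P\phi-\mathbb E_Q\phi|^2\le2\big(\mathbb E_P\phi^2+\mathbb E_Q\phi^2\big)\,\mathrm{KL}(P\|Q). \tag{5}
$$
To see this, write the difference of densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. Then apply Cauchy–Schwarz and the bound $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(P\|Q)$.

### D.2 Proof of Theorem 4.1

We compare three experiments, each starting from samples drawn according to (1).

* **Real.** All samples are stretched as in Proposition 1, and the feedback has mean $f(a_t)$.
* **Simulated.** All samples are stretched, and the feedback has mean $\widetilde f(a_t)$.
* **Probe $j$.** This is one iteration of Algorithm 1 with $J=j$.

Write $\mathbb E_{\rm sim}$ and $\mathbb E_j$ for expectations in the last two. All $o(1)$ terms below are uniform in $j$.

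**Step 1: The average action predicts the stretches.** Define
$$
S=\frac1m\sum_j\big(\bar a_jb_j+|b_j|\big),\qquad\text{so that}\qquad 0\le S\le\frac2m\sum_j|b_j| .
$$
Let $\mathcal E$ be the event that (3) and the conclusions of Proposition 1 hold. Condition on an outcome in $\mathcal E$. In the real experiment, comparison with $a^\circ$ gives
$$
R_T\ge\sum_t\big(\widetilde f(a_t)-\widetilde f(a^\circ)\big)-2e_n\sqrt T
=\alpha\sqrt T\sum_j(\bar a_j+\operatorname{sign}b_j)\beta_j-2e_n\sqrt T .
$$
On $\mathcal E$ we have $\max_j|\beta_j-b_j|=o(1)$. The assumed regret bound therefore shows that the conditional expectation of $S$ is at most $\alpha+o(1)$.

The real and simulated feedback means differ by at most $e_n/\sqrt T$ in each round. So the two transcripts have KL divergence at most $e_n^2/2$, and total variation distance at most $e_n/2$. Since $S\le2$ on $\mathcal E$, the same bound on $S$ holds in the simulated experiment.

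The complement of $\mathcal E$ contributes $o(1)$ by Cauchy–Schwarz, because $\mathbb E_{\rm sim}S^2\le4$. Since $\mathbb E|b_j|=\mu$, we obtain
$$
\frac1m\sum_j\mathbb E_{\rm sim}[\bar a_jb_j]\le-\mu+\alpha+o(1). \tag{6}
$$

**Step 2: One stretch can be exchanged for a probe.** Fix $j$. Condition only on $(w,\xi_j,y_j)$, and suppose $|y_j-\xi_j|\le\delta\log d$. In probe $j$, *define* $b_j=\langle v,w\rangle/y_j$. In both the simulated and the probe experiment,
$$
\langle x_j,w\rangle=y_j(1+\varepsilon b_j).
$$
Let $P$ and $Q$ be the conditional laws of $(b,x_1,\dots,x_m,\text{transcript})$ in these two experiments. The chain rule splits $\mathrm{KL}(P\|Q)$ into four terms.

1. The laws of $b_j$ are $N(0,1)$ and $N(0,y_j^{-2})$. Their divergence is $o(1)$.
2. Given $b_j$, the component of $x_j$ orthogonal to $w$ is $N(0,(1+\varepsilon b_j)^2I_{d-1})$ under $P$. Under $Q$ it is $N(0,(1+\varepsilon^2)I_{d-1})$, because the components of $v$ along and orthogonal to $w$ are independent. The variance ratio $\tau=(1+\varepsilon b_j)^2/(1+\varepsilon^2)$ has mean one under $P$. This term is therefore
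$$
\frac{d-1}2\,\mathbb E_P[\tau-1-\log\tau]
=\frac{d-1}2\Big(\log(1+\varepsilon^2)-2\,\mathbb E_P\log|1+\varepsilon b_j|\Big)=\alpha^2+o(1).
$$
Here we used $\mathbb E_P\log|1+\varepsilon b_j|=-\varepsilon^2/2+O(\varepsilon^4)$. This follows by Taylor expansion on $|\varepsilon b_j|\le1/2$. The rest of the integral is exponentially small in $\varepsilon^{-2}$, since the logarithmic singularity is integrable.
3. The pairs $(b_i,x_i)_{i\ne j}$ have the same law in both experiments and are independent of $(b_j,x_j)$. They contribute zero.
4. Given $(b,x)$, the learner has the same input in both experiments. The feedback means differ by $\Delta a_{t,j}\beta_j$. The transcript contributes at most $T\Delta^2\,\mathbb E_P\beta_j^2/2=\alpha^2/2+o(1)$.

Thus $\mathrm{KL}(P\|Q)\le2\alpha^2$ for large $n$. The function $\phi=\bar a_jb_j$ has second moment at most $1+o(1)$ under both laws. By (5),
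$$
|\mathbb E_P\phi-\mathbb E_Q\phi|\le3\alpha .
$$
Moreover $\mathbb E_Q\phi=\xi_j\,\mathbb E_Q[\bar a_j\langle v,w\rangle]+o(1)$, since $1/y_j=\xi_j+o(1)$.

The excluded values of $y_j$ have probability $o(1)$. For those values, the conditional means of $\bar a_jb_j$ in the simulation and of $\bar a_j\langle v,w\rangle$ in the probe have absolute value at most one. Removing the conditioning gives
$$
\mathbb E_j\big[\xi_j\bar a_j\langle v,w\rangle\big]\le\mathbb E_{\rm sim}[\bar a_jb_j]+3\alpha+o(1). \tag{7}
$$

**Step 3: Averaging recovers the direction.** Let $u_j=\mathbb E_j[\bar a_jv\mid g_1,\dots,g_m]$. Given the samples, a probe run is independent of $(w,\xi)$. So the left side of (7) equals $\mathbb E[\xi_j\langle u_j,w\rangle]$. Averaging over $j$ and using (6),
$$
\mathbb E[\xi_J\langle u_J,w\rangle]\le-\mu+4\alpha+o(1).
$$
For every unit vector $p$, we have $|\langle u_j,p\rangle|\le\mathbb E|\langle v,p\rangle|=\mu$. Hence $\|u_j\|\le\mu$, and
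$$
\mathbb E\Big\|\frac{u_J}\mu+\xi_Jw\Big\|^2\le2+\frac2\mu\,\mathbb E[\xi_J\langle u_J,w\rangle]\le\frac{8\alpha}\mu+o(1).
$$
Given $J$ and the variables in (1), the vectors $u^{(k)}$ are independent. Each has mean $u_J$ and second moment at most $d$. So $\widehat w$ has conditional mean $-u_J/\mu$ and total variance at most $1/(\mu^2d)$. Since $8/\mu<10.1$, we get $\mathbb E\|\widehat w-\xi_Jw\|^2\le11\alpha$ for large $n$.

**Step 4: The direction gives the labels.** Suppose the last two bounds in (3) hold. If $\operatorname{sign}\langle g_i,\widehat w\rangle\ne\xi_J\xi_i$, then
$$
|\langle g_i,\widehat w-\xi_Jw\rangle|\ge|y_i|\ge1-o(1).
$$
The fraction of such indices is at most
$$
\frac{1+o(1)}m\sum_i\langle g_i,\widehat w-\xi_Jw\rangle^2\le(2+o(1))\,\|\widehat w-\xi_Jw\|^2 .
$$
The expected error is therefore at most $22\alpha+o(1)\le25\alpha$. ∎

## E Proofs of Corollary 1 and Proposition 2

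### E.1 Proof of Corollary 1

Suppose first that $T\ge d^4$. Use the construction with $r=1$, so that $\gamma=\frac12\sqrt{d/T}$. Take $\theta=w$ and the arms
$$
\big\{\gamma B(a):\ a\in[-1,1]^m,\ \|B(a)\|_{\rm op}\le C_0\sqrt{md}\big\}.
$$
Their operator norms are at most $\frac12C_0d\sqrt{m/T}=o(1)$. For $T\ge d^5$, their Frobenius norms are also $o(1)$.

The matrices $xx^\top-I$ span all symmetric matrices, and the $x_j$ have a joint density. So the $m\le d(d+1)/2$ matrices $x_jx_j^\top-I$ are almost surely linearly independent. An arm therefore determines its dial setting by linear algebra.

The feasibility argument of Appendix C shows that $a^\circ$ is admissible with probability $1-o(1)$. The calculation (4) shows that the loss is within $o(T^{-1/2})$ of $\Delta\sum_ja_j\beta_j$. Apart from (3), Appendix D uses only these two facts and the regret guarantee. So Theorem 4.1 applies with the constant $r/2$ omitted from the feedback. As in Theorem 4.2, this gives the lower bound $10^{-7}m\sqrt T$.

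If $T<d^4$, restart the learner $\lceil d^4/T\rceil$ times. This gives an efficient learner for a horizon $T'\in[d^4,2d^4]$, with expected regret $(T'/T)\,\mathbb ER_T$. Hence some instance has $\mathbb ER_T\ge10^{-7}mT/\sqrt{T'}=\Omega(d^{-c}T)$. ∎

### E.2 Proof of Proposition 2

**(a)** Replace the arms by a finite $1/(nT)$-net in operator norm, at a total cost of at most one. Let $\mathcal N$ be a grid in $[-1,1]^n$ of mesh $1/(2nT)$. Then $\log|\mathcal N|=O(n\log(nT))$, and some grid point predicts every loss within $1/T$.

We use near-optimal designs (Lattimore, Szepesvári and Weisz, 2020, Section 4). Every finite subset of $\mathbb R^k$ carries a distribution $\pi$ with support of size $\widetilde O(k)$ such that
$$
\max_x\langle x,z\rangle^2\le2k\,\mathbb E_\pi\langle x,z\rangle^2\quad\text{for all }z .
$$

In phase $\ell=1,2,\dots$, take such a design on the surviving arms, with $k=n^2$. Play each arm $X$ in its support $\lceil2^\ell\pi(X)\rceil$ times. Let $\widehat s\in\mathcal N$ be the least-squares fit to this phase. A Gaussian union bound over $\mathcal N$ gives, with probability at least $1-T^{-2}$,
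$$
\sum_{t\text{ in phase }\ell}\langle X_t,\widehat s\widehat s^\top-ss^\top\rangle^2=O(n\log(nT)).
$$
All surviving losses are then estimated within $\omega_\ell=O\big(\sqrt{n^3\log(nT)/2^\ell}\big)$. Discard the arms whose estimates exceed the minimum by more than $2\omega_\ell$.

The best arm survives, and each arm in the next phase has gap at most $\min\{n,4\omega_\ell\}$. Phase $\ell$ lasts $2^\ell+\widetilde O(n^2)$ rounds. Summing over $O(\log T)$ phases proves the bound.

**(b)** Ito et al. (2020) give a learner with regret $\widetilde O(k\sqrt T)$ for linear losses bounded by one on a set in $\mathbb R^k$. It runs in polynomial time given linear optimization over that set, which is available here to any inverse-polynomial accuracy.

Appending a constant coordinate to each arm makes offsets and noise part of the linear loss. With high probability, the noise is $O(\sqrt{\log T})$ in all rounds. Taking $k=d^2+1$ and using the trivial bound $2T$ proves the first claim.

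In class $\mathcal F$, the loss is linear in $(1,a)\in\mathbb R^{m+1}$ but may be as large as $n$. First compute a $2$-approximate barycentric spanner (Awerbuch and Kleinberg, 2008). This is a set of at most $m+1$ arms that expresses every arm with coefficients in $[-2,2]$. Playing each of them $\widetilde O(m^2)$ times gives an affine estimate $\widehat f$ with $|\widehat f-f|\le1$ on $\mathcal A$, with high probability. This costs $\operatorname{poly}(n)$ regret.

The convex set $\{a\in\mathcal A:\widehat f(a)\le\min\widehat f+2\}$ contains an optimal arm. On it, $|f-\min\widehat f|\le3$. Run the learner of Ito et al. on this set with $k=m+1$, subtracting $\min\widehat f$ from the feedback. The total regret is $\widetilde O(m\sqrt T)+\operatorname{poly}(n)$. ∎
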